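# Sharp Bounds on the Cost of Randomness for Contract Fulfillment in Poisson Second Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder must win prescribed numbers of impressions for contracts with overlapping targeting and different deadlines. Kinnear, Mazumdar and Marbach solved the deterministic (fluid) version of this problem and proposed a receding horizon to absorb randomness. We find the exact worst-case cost of that randomness when the auctions form a Poisson process with known, time-varying supply curves.

Fix a finite penalty per undelivered item, a reference supply curve $w$, the quotas and the fluid pseudo-bids. Among all portfolios and all markets at least as elastic as $w$, the optimal cost exceeds the fluid cost by the most when each contract buys alone in a market of shape $w$. A receding horizon policy with padded quotas never does worse than this. The bound has one term per contract and needs no stationarity or non-degeneracy.

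Two cases are explicit. If the logarithms of the supply curves have slope at least $\gamma$ up to the penalty, even the unpadded policy loses at most about $\ln(2\pi k)/(2\gamma)$ per contract of size $k$. If supply has elasticity at least $\varepsilon$ at all prices, padding each quota $k$ to a universal number $k+\frac{\ln k}{2\varepsilon}+O(1)$ fulfills every contract almost surely. The expected cost is then at most the fluid cost of the padded quotas, and no smaller padding has this property.

**Keywords.** Computational Advertising; Real-time Bidding; Stochastic Control; Receding Horizon; Online Matching; Prophet Inequalities

## 1 Introduction

Much display advertising is sold one impression at a time in real-time auctions. Advertisers usually reach these auctions through a demand side platform (DSP), which promises them a number of impressions from a given audience by a given date. A DSP holds many such contracts, and their audiences overlap. At each auction it must choose a bid and, if it wins, decide at once which contract receives the item.

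Kinnear, Mazumdar and Marbach [11] solved this problem with the random number of wins replaced by its mean. Their solution gives each contract a *pseudo-bid*, computed by a finite convex program, and bids the largest eligible pseudo-bid on each item. Such a plan meets the quotas only on average, so they propose to re-solve the program as wins are observed. They give no guarantee for the resulting policy in a random market.

We ask how much more than the fluid cost a DSP must pay, and whether re-solving achieves that amount. Dynamic programming is of little help, since the state space is exponential in the number of contracts. A useful answer should also be independent of the number of item types, which can be exponential too.

### 1.1 Literature Review

The static contract problem is due to Tillberg, Marbach and Mazumdar [16], and [11] adds deadlines and time-varying supply. Stochastic control of a single budget in Poisson auctions is studied in [6].

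For non-stationary arrivals with arbitrary distributions, prophet inequalities for matching lose a fraction of order $k^{-1/2}$ when all capacities are at least $k$ [1, 2, 10, 17]. A standard method there routes arrivals at random according to a fluid solution and then treats each resource separately. Our worst case has the same separated form. Routing, however, leaves a time-inhomogeneous problem for each resource and gives no guarantee for joint re-solving.

Under regularity conditions the loss can be logarithmic. See Jasin [8] and Wang and Wang [18] for pricing, and Bray [4] for online linear programs. Degenerate instances are treated in [3, 5, 9, 19]. These models allow more general resource consumption than ours. They mostly concern identically distributed requests and a common horizon, and their multi-resource bounds give rates with instance-dependent constants.

Less is known when purchases are compulsory. Livanos and Mehta [13, 14] found the asymptotic prophet ratio for buying one item at i.i.d. prices, and a constant ratio for buying $k\ge\log n$ of $n$ items. For non-identical prices there is no constant ratio without further assumptions [12].

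We borrow two single-product ideas from dynamic pricing. The exponential transformation in Example 3.2 is that of Gallego and van Ryzin [7]. The recursion in Example 3.3 is the buyer's analogue of the constant-elasticity solution of McAfee and te Velde [15]. Bounding a policy's cost by a supersolution of the Bellman equation is also classical.

### 1.2 Contributions

Our main result, Theorem 4.1, is an extremal principle for Poisson markets with known supply curves. Suppose the curves are at least as elastic as a reference curve $w$. Then a padded receding horizon policy exceeds the fluid cost by at most a sum of single-contract terms, computed from scalar differential equations. For every quota vector and every vector of positive pseudo-bids, there is an instance on which no policy does better. To our knowledge, no exact bound of this kind was known for overlapping contracts.

The proof uses a change of variables under which the dual of the fluid problem remains convex. This bounds the shared market, at every state, by private markets of shape $w$. The principle and its proof lead to three further results.

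1. **Sure fulfillment (Theorem 5.1).** If supply has elasticity at least $\varepsilon$ at all prices, we find the smallest padding that turns the fluid cost into a guarantee with almost sure delivery. For quotas of at least $k$, the optimal worst-case ratio to a clairvoyant buyer is $1+\frac{1+\varepsilon}{2\varepsilon^2}\frac{\ln k}{k}+O(1/k)$.
2. **The unpadded policy (Theorem 5.2).** If the penalty is finite and the log-supply curves have slope at least $\gamma$, the policy of [11], re-solved continuously, loses a logarithm per contract with the best possible constant.
3. **Pacing (Theorem 5.3).** For continuous curves of elasticity at least $\varepsilon$, any fluid plan can be converted online into a policy that delivers almost surely, with the best possible cost factor. Here the supply curves may themselves follow an arbitrary observed exogenous process.

### 1.3 Outline

Section 2 gives the model, and Section 3 treats one contract in the reference market. Section 4 proves the extremal principle. Section 5 develops the explicit policies. Longer routine proofs are in the Appendix.

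## 2 Market Model and Impression Contracts

### 2.1 Supply Side

There are item types $j\in[M]$ and a horizon $[0,T]$. An item has an arrival time $t$ and a price $x\ge0$, which is the highest competing bid. The types form independent Poisson processes, and items of type $j$ with price at most $x$ arrive at rate $W_j(x,t)$.

Each *supply curve* $W_j$ is finite, measurable, nondecreasing and right-continuous in $x$, and zero for $x<0$. We assume $\int_0^TW_j(x,t)\,dt<\infty$ for every $x$. A bid $q$ wins if $x\le q$, and the winner pays $x$. The expected surplus rate of the bid $q$ is

$$G_j(q,t)=\int (q-x)^+\,W_j(dx,t)=\int_0^{q^+}W_j(x,t)\,dx .$$

### 2.2 Contracts and Policies

Contract $i\in[N]$ has an integer quota $C_i\ge1$. Assigning an item of type $j$ to it at time $t$ incurs a known, measurable surcharge $a_{ij}(t)\in[0,\infty]$. In the model of [11], $a_{ij}(t)=0$ when $j$ matches the targeting of $i$ before its deadline, and $a_{ij}(t)=\infty$ otherwise. We call this case *pure targeting*.

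Each undelivered item costs a penalty $b\in(0,\infty]$. When $b=\infty$, a finite expected cost requires almost sure fulfillment, and we read $[0,b]$ as $[0,\infty)$.

The state $c$ lists the numbers of items still owed, and contract $i$ is *open* if $c_i>0$. Let $V^\star$ be the infimum of the expected total cost over non-anticipating policies that assign each item on arrival. These policies may see all past prices and the current price. The policies we construct use only sealed bids and their own wins. Let $V^{\rm off}$ be the expected cost of a clairvoyant buyer.

### 2.3 The Fluid Benchmark

For $p\in[0,b]^N$ and $y\in\mathbb R_+^N$, put

$$g(p,t)=\sum_j\max_iG_j(p_i-a_{ij}(t),t),\qquad D_t(p)=\int_t^Tg(p,s)\,ds,$$

$$F_t(y)=\sup_{p\in[0,b]^N}\{y\cdot p-D_t(p)\}.\tag{1}$$

Under pure targeting, (1) is the Lagrange dual of the program in [11], with the pseudo-bids capped by the penalty. We call $F=F_0$ the *fluid cost*, and its maximizers *fluid pseudo-bids*.

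**Proposition 2.1 (Benchmarks).** $F(C)\le V^{\rm off}\le V^\star$.

**Proof.** If contract $i$ receives $n_i$ items, its penalty is at least $p_i(C_i-n_i)$. Hence every assignment costs at least

$$C\cdot p-\sum_{\text{items }(j,t,x)}\max_i\,(p_i-a_{ij}(t)-x)^+ .$$

By Campbell's formula the sum has mean $D_0(p)$. The second inequality is immediate. ∎

### 2.4 Reference Curves

A *reference curve* is a continuous nondecreasing function $w$ on $[0,b]$ with $w(x)>0$ for $x>0$. We write $\kappa(p)=\int_0^pw(x)\,dx$.

**Assumption 2.1 (At Least as Elastic as $w$).** For all $i,j,t$, the ratio $W_j(x-a_{ij}(t),t)/w(x)$ is nondecreasing on $(0,b)$. Moreover, one of the following holds:

- (i) $b<\infty$;
- (ii) $b=\infty$, $w(x)=x^\varepsilon$ with $\varepsilon>0$, and every contract $i$ has some supply, meaning $D_0(xe_i)>0$ for some $x$.

The ratio condition holds for every market when $w=1$. For $w=e^{\gamma x}$ or $w=x^\varepsilon$, it is enough that each $W_j(\cdot,t)/w$ be nondecreasing, because $w(x-a)/w(x)$ is nondecreasing for $x>a$. For differentiable curves these conditions read $W_j'\ge\gamma W_j$ and $xW_j'\ge\varepsilon W_j$.

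In case (ii), supply grows without bound as the bid increases. Sure fulfillment requires this, since a Poisson process of finite mass can be empty. Bounded supply is covered by case (i).

## 3 Contracts under Random Supply: Preliminaries

### 3.1 A Single Contract

In a *private reference market*, a contract has one item type to itself, with no surcharge, and can use no other type. The supply curve is $\lambda(t)w(x)$ on $[0,b]$, and we call $A=\int_0^T\lambda(t)\,dt$ the *traffic*. The Bellman equations for $k$ remaining items are

$$v_0=0,\qquad v_k'(A)=-\kappa(\Delta_k(A)),\qquad v_k(0+)=kb,\tag{2}$$

where $\Delta_k=v_k-v_{k-1}$ and $\Delta_0=0$. In case (ii) we use the explicit solution in Example 3.3.

**Proposition 3.1 (Reference Values).** In cases (i) and (ii):

1. For $k\ge1$, $\Delta_k$ decreases continuously and strictly from $b$ to $0$ as $A$ goes from $0$ to $\infty$.
2. If each contract $i$ has a private reference market of traffic $A_i>0$, then $V^\star\ge\sum_iv_{C_i}(A_i)$.

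The proof is in the Appendix.

A private reference market has fluid pseudo-bid $p$ for the quota $k$ when $A=k/w(p)$. Its fluid cost is then $kp-A\kappa(p)$. We define the *single-contract gap*

$$\delta_w(k,p)=v_k(A)-kp+A\kappa(p),\qquad A=k/w(p).\tag{3}$$

### 3.2 Padded Quotas

Let $A_k=\Delta_k^{-1}$, with $A_k(0)=\infty$. Define $\psi_0=0$ and

$$\psi_k(p)=\inf_{A>0}\{v_k(A)+A\kappa(p)\}.\tag{4}$$

The expression in braces has derivative $\kappa(p)-\kappa(\Delta_k(A))$. For $p>0$, its unique minimizer is therefore $A_k(p)$, where we allow $A=0$ if $b<\infty$. It follows that $\psi_k$ is a concave function of $\kappa(p)$ with derivative $A_k(p)$. Since $v_k(\infty)=0$, we have $\psi_k(0+)=0$, and so

$$\psi_k(p)=\int_0^pA_k(x)w(x)\,dx .$$

Our policy replaces the term $kp$ in (1) by $\psi_k(p)$. In other words, it replaces the quota $k$ by the *padded quota* $A_k(p)w(p)$. In general this quota depends on the price, and it falls below $k$ near a finite penalty.

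**Example 3.1 (Arbitrary Curves).** Let $w=1$ and $b<\infty$, and let $\Pi_A$ be Poisson with mean $A$. Then $v_k(A)=b\,\mathbb E(k-\Pi_A)^+$, and

$$\delta_w(k,p)=b\,k^{k+1}e^{-k}/k!\le b\sqrt{k/(2\pi)} .$$

This is the familiar square-root loss.

**Example 3.2 (Exponential Curves).** Let $w=e^{\gamma x}$ with $\gamma>0$, and let $b<\infty$. The functions $u_k=e^{-\gamma v_k}$ satisfy $u_k'=u_{k-1}-u_k$, so

$$v_k(A)=-\gamma^{-1}\ln\mathbb E\,e^{-\gamma b(k-\Pi_A)^+}.$$

Put $\sigma_0=0$ and

$$\sigma_k=\ln\frac{k!\,e^k}{k^k}\le\frac12\ln(2\pi k)+\frac1{12k}.$$

For $A=ke^{-\gamma p}$ we have $\mathbb P(\Pi_A=n)\le e^{-\gamma p(n-k)}\,\mathbb P(\Pi_A=k)$ for all $n$. Comparing the expectation with its term $n=k$ gives, for $0<p<b$,

$$0\le\sigma_k-\gamma\,\delta_w(k,p)\le\ln\Big(1+\frac1{e^{\gamma p}-1}+\frac1{e^{\gamma(b-p)}-1}\Big).\tag{5}$$

**Example 3.3 (Constant Elasticity).** Let $w=x^\varepsilon$ and $b=\infty$. Put $\eta=1/\varepsilon$ and $\alpha=1+\eta$. Let $\varphi_0=0$, and let $\varphi_k$ be the unique root in $[\alpha,\infty)$ of

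$$\varphi_k^\alpha-\varphi_{k-1}^\alpha=\alpha\varphi_k^\eta .\tag{6}$$

Substitution shows that $v_k(A)=\varphi_k^\alpha A^{-\eta}/\alpha$ solves (2), with $\Delta_k(A)=(\varphi_k/A)^\eta$. The padded quota is thus the constant $\varphi_k$, and $\psi_k(p)=\varphi_kp$.

**Proposition 3.2 (Size of the Padding).** We have $\varphi_1=\alpha$ and $\varphi_k\ge k$. The ratio $\varphi_k/k$ is nonincreasing, and

$$\varphi_k=k+\tfrac\eta2\ln k+O_\varepsilon(1).$$

The proof is in the Appendix.

## 4 Management of a Portfolio under Random Supply

Assumption 2.1 holds throughout this section. For a state $c$, let $P_c$ be the set of $p\in[0,b]^N$ with $p_i=0$ whenever $c_i=0$. Sums over contracts range over the open ones.

### 4.1 The Convex Reformulation

Use the coordinates $z_i=\kappa(p_i)$. As a function of $z_i$, the surplus $G_j(p_i-a_{ij}(t),t)$ has right derivative $W_j(p_i-a_{ij}(t),t)/w(p_i)$, which is nondecreasing. Maxima and integrals preserve convexity. Therefore

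$$D_t\text{ is a convex function of }z,\qquad D_t(0)=0.\tag{7}$$

Call a finite function $h$ *admissible with slope* $A(\cdot)$ if $h(p)=\int_0^pA(x)w(x)\,dx$, where $A:[0,b]\to[0,\infty]$ is continuous, nonincreasing, and finite for $x>0$. The function $\psi_k$ is admissible with slope $A_k$. The function $p\mapsto kp$ is admissible with slope $k/w$.

**Proposition 4.1 (Decoupling).** Let each $h_i$ be admissible, and let $p$ maximize $\sum_ih_i(p_i)-D_t(p)$ over $P_c$. Let $B_i$ be the slope of $h_i$ at $p_i$. Then each $B_i$ is finite, and

$$D_t(p')\ge D_t(p)+\sum_iB_i\big(\kappa(p_i')-\kappa(p_i)\big)\qquad\text{for all }p'\in P_c.\tag{8}$$

**Proof.** For $s\in(0,1]$, define $p^s$ by $\kappa(p_i^s)=(1-s)\kappa(p_i)+s\kappa(p_i')$. Optimality and (7) give

$$\sum_i\frac{h_i(p_i^s)-h_i(p_i)}s\le\frac{D_t(p^s)-D_t(p)}s\le D_t(p')-D_t(p).$$

Suppose $B_i=\infty$. Then $p_i=0$. If we choose $p'$ to raise only coordinate $i$, the left side tends to infinity as $s\downarrow0$, a contradiction. So all $B_i$ are finite, and letting $s\downarrow0$ gives (8). ∎

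Up to a constant, the right side of (8) is the function $D$ of private reference markets with traffics $B_i$. The shared market thus offers at least as much surplus as these private markets at every price vector, with equality at $p$. This holds whether or not $D_t$ is differentiable, so degeneracy plays no role.

### 4.2 Receding Horizon Control

Let $h_1,h_2,\dots$ be admissible with strictly decreasing slopes. In case (i) assume $h_k(b)=kb$. In case (ii) assume that each $h_k$ is a positive multiple of $p$. Given constants $R(c)\ge0$ with $R(0)=0$, define

$$U(t,c)=R(c)+\sup_{p\in P_c}\Big\{\sum_ih_{c_i}(p_i)-D_t(p)\Big\}.\tag{9}$$

The objective is strictly concave in $z$. Whenever $U(t,c)$ is finite there is a unique maximizer $p(t,c)$; existence is checked in the Appendix.

The associated *receding horizon policy* bids

$$q_j(t)=\max_{i\text{ open}}\{p_i(t,c)-a_{ij}(t)\}\tag{10}$$

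on type $j$. It gives a won item to any contract that attains the maximum. We call the policy *padded* when $h_k=\psi_k$, and *unpadded* when $h_k(p)=kp$. Each decision requires one concave program in at most $N$ variables.

**Proposition 4.2 (Verification).** Suppose that, whenever $U(t,c)<\infty$,

$$U(t,c)-U(t,c-e_i)\ge p_i(t,c)\quad\text{for every open }i.\tag{11}$$

Then the policy (10) has expected cost at most $U(0,C)$, and $U(0,C)$ is finite.

The proof is in the Appendix.

### 4.3 Worst-Case Optimality

**Theorem 4.1 (Extremal Principle).** Let Assumption 2.1 hold, and let $p^\circ$ be fluid pseudo-bids for the quotas $C$. The expected cost $J$ of the padded policy satisfies

$$F(C)\le V^\star\le J\le\max_p\Big\{\sum_i\psi_{C_i}(p_i)-D_0(p)\Big\}\le F(C)+\sum_{i=1}^N\delta_w(C_i,p_i^\circ).\tag{12}$$

Conversely, fix any quotas $C$ and any $p^\circ\in[0,b]^N$ with positive coordinates. The private reference markets with traffics $C_i/w(p_i^\circ)$ have fluid pseudo-bids $p^\circ$, and for them the last three inequalities in (12) are equalities.

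**Proof.** Take $h_k=\psi_k$ and $R=0$ in (9). Fix $(t,c)$ with $U(t,c)$ finite, and write

$$p=p(t,c),\qquad B_l=A_{c_l}(p_l),\qquad E=\sum_lB_l\kappa(p_l)-D_t(p).$$

For $c'\le c$ and $p'\in P_{c'}$, inequality (8) and definition (4) give

$$\sum_l\psi_{c_l'}(p_l')-D_t(p')\le E+\sum_l\big[\psi_{c_l'}(p_l')-B_l\kappa(p_l')\big]\le E+\sum_lv_{c_l'}(B_l).$$

Both inequalities are equalities when $c'=c$ and $p'=p$. Taking $c'=c-e_i$, we obtain

$$U(t,c)-U(t,c-e_i)\ge v_{c_i}(B_i)-v_{c_i-1}(B_i)=\Delta_{c_i}(B_i)=p_i .$$

Proposition 4.2 now gives $J\le U(0,C)$.

Next apply Proposition 4.1 to the fluid problem, whose slopes at $p^\circ$ are $B_i^\circ=C_i/w(p_i^\circ)$. The same two inequalities give

$$U(0,C)\le\sum_i\big[v_{C_i}(B_i^\circ)+B_i^\circ\kappa(p_i^\circ)\big]-D_0(p^\circ)=F(C)+\sum_i\delta_w(C_i,p_i^\circ).$$

Together with Proposition 2.1, this proves (12).

For the private reference markets, $D_0(p)=\sum_iB_i^\circ\kappa(p_i)$, so $p^\circ$ maximizes (1). The right side of (12) equals $\sum_iv_{C_i}(B_i^\circ)$. By Proposition 3.1 this is at most $V^\star$. ∎

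Once the quotas and pseudo-bids are given, the bound does not depend on the number of types, the targeting sets, the deadlines, or the variation of supply over time.

## 5 Solution Methods for Elastic Markets

### 5.1 Sure Fulfillment

In case (ii) with pure targeting, the padded policy is the receding horizon method of [11] with one change: each remaining quota $c_i$ is replaced by $\varphi_{c_i}$.

**Theorem 5.1 (Optimal Padding).** Let $b=\infty$, let every $W_j(x,t)/x^\varepsilon$ be nondecreasing in $x>0$, and let every contract have some supply. Suppose all quotas are at least $k$.

1. The padded policy fulfills every contract almost surely, and
$$J\le F(\varphi_{C_1},\dots,\varphi_{C_N})\le(\varphi_k/k)^\alpha F(C).$$
2. For no policy does the first bound hold in general with any $\varphi_{C_i}$ lowered. The factor $(\varphi_k/k)^\alpha$ is also best possible.
3. The supremum of $V^\star/V^{\rm off}$ over these instances is
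$$1+\frac{\alpha\eta}2\,\frac{\ln k}k+O_\varepsilon(1/k).$$

**Proof.** The first bound in part 1 is (12) with $\psi_k(p)=\varphi_kp$. It is finite, so fulfillment is almost sure. For $\beta\ge1$, property (7) gives $D_0(\beta^\eta p)\ge\beta^\alpha D_0(p)$. Substituting $\beta^\eta p$ in (1) yields $F(\beta y)\le\beta^\alpha F(y)$. Now take $\beta=\varphi_k/k$, and use Proposition 3.2 and the monotonicity of $F$.

For private reference markets with traffics $B_i$, we have $F(y)=\sum_iy_i^\alpha B_i^{-\eta}/\alpha$ and $V^\star=F(\varphi_{C_1},\dots,\varphi_{C_N})$. This proves part 2.

For part 3, Proposition 2.1 gives the upper bound $(\varphi_k/k)^\alpha$. For the lower bound, take one contract of size $k$ in a reference market of traffic $1$. The $l$-th lowest price is the $\eta$-th power of a Gamma$(l)$ variable, so

$$V^{\rm off}=\sum_{l=1}^k\frac{\Gamma(l+\eta)}{\Gamma(l)}=\frac{\Gamma(k+\alpha)}{\alpha\,\Gamma(k)}=\frac{k^\alpha}\alpha\big(1+O_\varepsilon(1/k)\big).$$

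Since $V^\star=\varphi_k^\alpha/\alpha$, Proposition 3.2 gives the same expansion for both bounds. ∎

**Example 5.1.** For $\varepsilon=1$, equation (6) becomes $\varphi_k=1+\sqrt{1+\varphi_{k-1}^2}$, and induction gives $\varphi_k\le k+1+\frac12\ln k$. The factor is $4$ for unit quotas. For $k=1800$, the smallest quota in the experiments of [11], the padding is below five items and the factor is below $1.006$.

**Remark 5.1 (Padding Is Needed).** Take one contract and $W(x,t)=x^\varepsilon$. The unpadded policy wins at rate $c/(T-t)$, so its win times are uniform order statistics. If the last win occurs at time $T-s$, its mean price is $s^{-\eta}/\alpha$. The density of $s$ is positive at $0$. Hence the unpadded policy has infinite expected cost for every quota when $\varepsilon\le1$.

### 5.2 The Unpadded Receding Horizon

**Theorem 5.2 (Logarithmic Loss of Re-solving).** Let $b<\infty$ and $\gamma>0$, and let every $W_j(x,t)e^{-\gamma x}$ be nondecreasing on $(0,b)$. Then the unpadded policy has expected cost at most

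$$F(C)+\frac1\gamma\sum_{i=1}^N\ln\frac{C_i!\,e^{C_i}}{C_i^{C_i}}.\tag{13}$$

For every $C$, the additive term equals the supremum of $V^\star-F(C)$ over all such markets and all finite penalties.

**Proof.** Take $w=e^{\gamma x}$, $h_k(p)=kp$ and $R(c)=\sum_i\sigma_{c_i}/\gamma$ in (9). Fix $(t,c)$ and put $p=p(t,c)$. The slopes at $p$ are $B_l=c_le^{-\gamma p_l}$. Define $E$ as in the proof of Theorem 4.1. For every integer $n\ge0$ and every $B>0$,

$$\frac{\sigma_n}\gamma+\sup_{x\in\mathbb R}\Big\{nx-B\,\frac{e^{\gamma x}-1}\gamma\Big\}=\frac{\ln n!-n\ln B+B}\gamma .$$

By (8), for $c'\le c$,

$$U(t,c')\le E+\frac1\gamma\sum_l\big(\ln c_l'!-c_l'\ln B_l+B_l\big).$$

Equality holds at $c'=c$, because each supremum is then attained at $x=p_l$. Hence

$$U(t,c)-U(t,c-e_i)\ge\gamma^{-1}\ln(c_i/B_i)=p_i,$$

and Proposition 4.2 gives (13). Sharpness follows from the converse in Theorem 4.1 and from (5), on taking $p_i^\circ=b/2$ and letting $b\to\infty$. ∎

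**Remark 5.2 (Meaning of $\gamma$).** The average win probability derived in [11] is $\exp(-\rho\,\mathbb E[r](1-F_B(x)))$, where $\rho\,\mathbb E[r]$ is the mean number of competing bids and $F_B$ is their distribution. Its logarithm has slope $\rho\,\mathbb E[r]F_B'(x)$. So when successive auctions are independent, $\gamma$ can be any lower bound on the mean number of competing bids per unit of price in $[0,b]$.

**Remark 5.3 (Discrete Time and Online Matching).** Let $b<\infty$, and suppose that at most one item arrives in each of finitely many independent periods. Let $W_j(x,t)$ be the probability that period $t$ brings an item of type $j$ with price at most $x$. Put $D_t=\sum_{s>t}g(\cdot,s)$.

The proofs of (11) used only (7), so they still apply. Under the bids (10), the cost of period $t$ plus the resulting value of $U(t,\cdot)$ has mean at most

$$U(t,c)-g(p(t,c),t)\le U(t-1,c).$$

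Thus the upper bounds in (12) and (13) hold in discrete time.

Now read $b-x-a_{ij}(t)$ as the reward of a match and $C_i$ as a capacity. Suppose that, given the period and type, the value $b-x\in[0,b]$ has hazard rate at least $\gamma$. Then re-solving has regret at most $\sum_i\sigma_{C_i}/\gamma$ against the offline matching, for any bipartite graph and any independent, non-identical arrivals.

The logarithm is not confined to worst-case instances. If the slopes are bounded above, every well-separated pseudo-bid contributes one.

**Proposition 5.1 (A Lower Bound for Each Instance).** Assume pure targeting, $b<\infty$ and $\bar\gamma>0$, and let every $W_j(x,t)e^{-\bar\gamma x}$ be nonincreasing on $[0,b]$. Let $\theta_1<\dots<\theta_L$ be the distinct coordinates of a vector of fluid pseudo-bids, and let $K_\ell$ be the total quota of the contracts with pseudo-bid $\theta_\ell$. Suppose that for some $m>0$ the intervals $[\theta_\ell-m,\theta_\ell+m]$ are disjoint and lie in $[0,b]$. Then

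$$V^\star\ge F(C)+\frac1{\bar\gamma}\sum_{\ell=1}^L\Big(\sigma_{K_\ell}-\ln\coth\frac{\bar\gamma m}2\Big).$$

The proof is in the Appendix.

### 5.3 Pacing an Arbitrary Plan

The sequence $\varphi$ also gives a policy that needs no re-solving. Assume pure targeting. Suppose each $W_j(\cdot,t)$ is continuous and $W_j(x,t)/x^\varepsilon$ is nondecreasing in $x>0$. Such a curve is either identically zero or takes every value in $[0,\infty)$. As in [11], winning at rate $s$ costs

$$\Lambda_j(s,t)=\int_0^sW_j^{-1}(u,t)\,du$$

per unit time in expectation.

A *plan* is a family of measurable rates $r_{ij}(t)\ge0$ with $\int_0^T\sum_jr_{ij}(t)\,dt=C_i$. We require $r_{ij}(t)=0$ when $a_{ij}(t)=\infty$ or $W_j(\cdot,t)\equiv0$. Define

$$y_i(t)=C_i-\int_0^t\sum_jr_{ij}(s)\,ds,\qquad \xi_i(t)=\frac{\varphi_{c_i(t-)}}{y_i(t)},$$

with $\xi_i=0$ once $y_i=0$. The *pacing rule* bids so as to win type $j$ at rate $\sum_i\xi_ir_{ij}$. It assigns a won item to contract $i$ with probability proportional to $\xi_ir_{ij}$.

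**Theorem 5.3 (Optimal Pacing).** Under these assumptions, let all quotas be at least $k$. For every plan, the pacing rule fulfills all contracts almost surely. For each $j$ and $t$, its expected rate of spending on type $j$ is at most

$$(\varphi_k/k)^\alpha\,\Lambda_j\Big(\sum_ir_{ij}(t),t\Big).$$

No policy with almost sure fulfillment guarantees a smaller factor, even for the total cost.

**Proof.** Measure time for contract $i$ by the clock $u=\ln(C_i/y_i(t))$. In this clock, $c_i$ is a pure death process with rate $\varphi_n$ in state $n$. The clock tends to infinity as the plan completes, so $c_i$ reaches $0$ almost surely.

By (6), the generator maps the function $n\mapsto\varphi_n^\alpha$ to

$$\varphi_n(\varphi_{n-1}^\alpha-\varphi_n^\alpha)=-\alpha\varphi_n^\alpha .$$

Therefore $\mathbb E\,\varphi_{c_i}^\alpha=\varphi_{C_i}^\alpha e^{-\alpha u}$. As long as $y_i(t)>0$, this says that

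$$\|\xi_i(t)\|_{L^\alpha}=\varphi_{C_i}/C_i\le\beta,\qquad\text{where }\beta=\varphi_k/k .$$

The ratio $W_j^{-1}(s,t)/s^\eta$ is nonincreasing. Hence $z\mapsto\Lambda_j(z^{1/\alpha},t)$ is concave and nondecreasing, and it vanishes at $0$. The inequalities of Jensen and Minkowski now give

$$\mathbb E\,\Lambda_j\Big(\sum_i\xi_ir_{ij},t\Big)\le\Lambda_j\Big(\beta\sum_ir_{ij},t\Big)\le\beta^\alpha\Lambda_j\Big(\sum_ir_{ij},t\Big).$$

For sharpness, take one contract of size $k$, with $T=1$ and $W(x,t)=x^\varepsilon$. The constant plan costs $k^\alpha/\alpha$, while $V^\star=\varphi_k^\alpha/\alpha$. ∎

**Remark 5.4 (Random Supply Curves).** The rule uses only the quotas, its own wins, the current supply curves and the plan so far. Suppose that the curves, the arrivals of new contracts and the plan are driven by an observed random environment. Suppose also that the auctions are Poisson conditional on the whole environment. Conditioning then shows that Theorem 5.3 holds, with arbitrary correlation across types and times. The plan must be non-anticipating and must not depend on individual auction outcomes.

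## 6 Conclusion

For Poisson auctions with known supply curves at least as elastic as a reference curve, we have found the worst-case excess of the optimal cost over the fluid cost. It is a sum of single-contract gaps, and padded re-solving stays within it on every portfolio. For exponential and power reference curves the relative excess is of order $(\ln k)/k$ for a contract of size $k$ with a fixed positive pseudo-bid.

The optimality we prove is in the worst case. The padded policy need not be optimal on a given portfolio whose contracts share supply. We have also not determined the exact worst-case ratio to the clairvoyant buyer for a fixed quota size, only its expansion for large quotas.

## Appendix A: Proofs

**Proof of Proposition 3.1.**

*Part 1.* Case (ii) is explicit, so let $b<\infty$. Extend $\kappa$ by $0$ to the left of $0$ and with slope $w(b)$ to the right of $b$. It is then Lipschitz, so (2) has a unique global solution. This solution satisfies

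$$\Delta_k'=\kappa(\Delta_{k-1})-\kappa(\Delta_k),\qquad\Delta_k(0)=b .$$

By uniqueness $\Delta_1$ never reaches $0$, so $\Delta_1'<0$.

Let $k\ge2$, and suppose that $\Delta_{k-1}>0$ and $\Delta_{k-1}'<0$ on $(0,\infty)$. The difference $d=\Delta_k-\Delta_{k-1}$ satisfies $d(0)=0$ and $d'=-Ld-\Delta_{k-1}'$ for a bounded measurable function $L$. Hence $d>0$ on $(0,\infty)$. It follows that $\Delta_k>0$ and $\Delta_k'<0$ there.

Finally, suppose that $\Delta_{k-1}\to0$ but $\Delta_k\to\ell>0$. Then $\Delta_k'\to-\kappa(\ell)<0$, which is impossible. By induction every $\Delta_k$ tends to $0$.

*Part 2.* Fix $\zeta>0$ and any policy. Put $B_i(t)=\zeta+\int_t^T\lambda_i(s)\,ds$, and let $X_t$ be the amount paid by time $t$ plus $\sum_iv_{c_i(t)}(B_i(t))$.

Between purchases, $X$ increases at rate $\sum_i\lambda_i\kappa(\Delta_{c_i}(B_i))$. An item of price $x$ in market $i$ changes $X$ by at least $-(\Delta_{c_i}(B_i)-x)^+$, whatever the decision. By the compensation formula, these lower bounds accrue at expected rate $-\sum_i\lambda_i\kappa(\Delta_{c_i}(B_i))$. Thus $\mathbb EX_T\ge X_0$.

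Since $v_k(\zeta)\le kb$ and $v_0=0$, the total cost is at least $X_T$. Let $\zeta\downarrow0$. ∎

**Proof of Proposition 3.2.** Equation (6) gives $\varphi_1=\alpha$. With $u=\alpha/\varphi_k\in(0,1]$, it also gives

$$\varphi_k-\varphi_{k-1}=\alpha\,\frac{1-(1-u)^{1/\alpha}}u=1+\frac{\eta}{2\varphi_k}+O_\varepsilon(\varphi_k^{-2}).$$

The middle expression is a power series in $u$ with constant term $1$ and nonnegative coefficients. So the increments are at least $1$, and they are nonincreasing in $k$. This shows that $\varphi_k\ge k$ and that $\varphi_k/k$ is nonincreasing.

Summing the increments gives $\varphi_k=k+O_\varepsilon(1+\ln k)$. Hence $\sum_k|1/\varphi_k-1/k|<\infty$, and summing again gives the expansion. ∎

**Proof of Proposition 4.2.** Fix a state $c\ne0$.

*Existence of maximizers.* In case (i), put $\tau(c)=T$. The set $P_c$ is compact, so a maximizer exists. Also $U(T,c)\ge b\sum_ic_i$.

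In case (ii), let $\tau(c)\le T$ be the first time $t$ at which some open contract $i$ has $D_t(xe_i)=0$ for all $x$. Then $\tau(C)>0$, and closing a contract cannot decrease $\tau$.

For $t<\tau(c)$, property (7) shows that $D_t(p)\ge\max_iD_t(p_ie_i)$ grows at least like $\max_ip_i^{1+\varepsilon}$ on $P_c$. So maximizers exist and are bounded uniformly on $[0,t]$. The same argument gives the existence of fluid pseudo-bids.

For the contract $i$ that defines $\tau(c)$, we have $U(t,c)\ge h_{c_i}(x)-D_t(xe_i)$ for every $x$. Hence $U(t,c)\to\infty$ as $t\uparrow\tau(c)$, and $U(t,c)=\infty$ for $t\ge\tau(c)$.

*Dependence on time.* In both cases the objective is jointly continuous, and its maximizer is unique and locally bounded. So $p(\cdot,c)$ is continuous where $U(\cdot,c)$ is finite. For such times $t<t'$, inserting each maximizer into the other problem gives

$$\int_t^{t'}g(p(t,c),s)\,ds\le U(t',c)-U(t,c)\le\int_t^{t'}g(p(t',c),s)\,ds .$$

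Sum over partitions with mesh tending to zero. By dominated convergence,

$$U(t',c)-U(t,c)=\int_t^{t'}g(p(s,c),s)\,ds .\tag{14}$$

*Induction.* We show by induction on $\sum_ic_i$ that the expected cost from $(t,c)$ is at most $U(t,c)$ for $t<\tau(c)$. The state $0$ has cost $0$.

While the state is $c$, wins occur at the locally integrable rate $\mu(s)=\sum_jW_j(q_j(s),s)$. Put $S(s)=\exp(-\int_t^s\mu)$. Suppose the first win has time $s$, type $j$ and price $x$, and goes to contract $i$. By induction, (10) and (11), the conditional expected cost is at most

$$x+a_{ij}(s)+U(s,c-e_i)\le U(s,c)-(q_j(s)-x).$$

Closed contracts contribute nothing to $g$, so $\sum_jG_j(q_j(s),s)=g(p(s,c),s)$. By (14), the event that the first win precedes $t'$ therefore contributes at most

$$\int_t^{t'}S(s)\big[\mu(s)U(s,c)-g(p(s,c),s)\big]\,ds=U(t,c)-S(t')U(t',c)\tag{15}$$

to the expected cost.

In case (i), take $t'=T$. The event of no win contributes $S(T)\,b\sum_ic_i\le S(T)U(T,c)$, and the claim follows.

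In case (ii), costs are nonnegative, so (15) gives $S(t')U(t',c)\le U(t,c)$. Thus $S(t')\to0$ as $t'\uparrow\tau(c)$, and a win occurs before $\tau(c)$ almost surely. The claim follows from (15) by monotone convergence. ∎

**Proof of Proposition 5.1.** Say that a pair $(j,t)$ has *level* $\ell$ if the largest pseudo-bid among its eligible contracts is $\theta_\ell$. Let $s_\ell(t)$ be the sum of $W_j(\theta_\ell,t)$ over the types of level $\ell$ at time $t$, and put $y_\ell(t)=\int_t^Ts_\ell$.

The hypothesis makes the supply curves continuous on $[0,b]$. Shift all pseudo-bids equal to $\theta_\ell$ together in (1). The first-order condition for this shift is $y_\ell(0)=K_\ell$.

Fix a policy. Let $n_\ell$ be the number of items of level $\ell$ that it buys, and let $Q_\ell$ be their total price. Such items can serve only contracts with pseudo-bid at most $\theta_\ell$. Any choice of $\theta_\ell'\in[\theta_\ell-m,\theta_\ell+m]$ is increasing in $\ell$ and lies in $[0,b]$. So the total penalty is at least $\sum_\ell\theta_\ell'(K_\ell-n_\ell)$. Maximizing over this choice on each sample path gives

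$$\text{cost}\ \ge\ \sum_\ell\big[Q_\ell+\theta_\ell(K_\ell-n_\ell)+m|K_\ell-n_\ell|\big].\tag{16}$$

Fix a level and drop its index. Define

$$u(t,n)=-\bar\gamma^{-1}\ln\mathbb E\exp\big(-\bar\gamma m\,|K-n-\Pi_{y(t)}|\big),\qquad d=u(t,n)-u(t,n+1).$$

Then $|d|\le m$ and $u(T,n)=m|K-n|$. Also $\partial_tu=s(t)(e^{\bar\gamma d}-1)/\bar\gamma$ for almost every $t$. For either sign of $d$, the hypothesis on the curves gives

$$G_j(\theta+d,t)\le G_j(\theta,t)+W_j(\theta,t)\,(e^{\bar\gamma d}-1)/\bar\gamma .$$

An item of this level with price $x$ changes $Q-\theta n+u(t,n)$ by at least $-(\theta+d-x)^+$. The compensation formula therefore gives

$$\mathbb E\big[Q-\theta n+m|K-n|\big]\ge u(0,0)-\int_0^T\sum_{j\text{ of this level}}G_j(\theta,t)\,dt .$$

Summing over the levels in (16) yields $V^\star\ge F(C)+\sum_\ell u_\ell(0,0)$.

The largest probability of $\Pi_K$ is $e^{-\sigma_K}$, and $\sum_{r\in\mathbb Z}e^{-\bar\gamma m|r|}=\coth(\bar\gamma m/2)$. Hence $\bar\gamma\,u(0,0)\ge\sigma_K-\ln\coth(\bar\gamma m/2)$, which completes the proof. ∎
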